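# How Parallel Is a Deep Transformer? Optimal Round–Work Tradeoffs from Neural Feature Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under depth-$\mu$P, the attention and MLP sublayers of a deep Transformer block act almost as if they ran in parallel. We ask how far this extends: how many sequential rounds does it take to compute the final representation of a trained network? At infinite width, after any fixed number of SGD steps, we find the exact optimal error for every schedule of sublayer evaluations. The optimum is over all adaptive algorithms whose number of matrix–vector products is sublinear in the width. We then optimize over schedules, with constants independent of depth. With $m$ rounds and $w\le m/2$ evaluations of each sublayer, the least squared error is $\big(\Theta(1)/(m\min\{w,\log m\})\big)^w$, and a pipeline of the unmodified sublayers attains it. Squared error $\varepsilon$ therefore takes $\Theta(1/\varepsilon)$ rounds at the cost of one forward pass, $\Theta(\varepsilon^{-1/2})$ rounds at twice that cost, and $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds when evaluations are unrestricted.

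## 1. Introduction

A Transformer with $L$ blocks applies $2L$ sublayers one after another. Running attention and the MLP side by side halves this count (Chowdhery et al., 2023). Pretrained models also tolerate running several layers at once, especially if the parallel step is repeated (Sun et al., 2024).

Infinite-depth theory explains the first observation. Using Neural Feature Dynamics (NFD), Anonymous (2026) finds that under $L^{-1/2}$ residual scaling, attention changes the input of the following MLP by only $O(L^{-1/2})$. Yao et al. (2026) bound the sum of these within-block effects by $O(L^{-1/2})$, at initialization and after one update.

The same reasoning applies to any two neighboring sublayers, yet all the sublayers cannot be run at once. Some serial computation survives at infinite depth. We determine how much, and how it can be exchanged for extra work (Table 1).

*Table 1.* Optimal parallel evaluation of a trained, sufficiently deep Transformer.

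| Evaluations per sublayer | Squared error after $m$ rounds | Rounds for squared error $\varepsilon$ |
|---|---|---|
| $1$ | $\Theta(1/m)$ | $\Theta(1/\varepsilon)$ |
| Fixed $w$ | $\Theta(m^{-w})$ | $\Theta(\varepsilon^{-1/w})$ |
| Unrestricted | $(\Theta(1)/m)^{m+1}$ | $(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ |

Our contributions are the following.

- **The exact optimum for each schedule.** A recursion on token covariance matrices gives the least error of any adaptive algorithm, even one that knows every activation and gradient from training (Theorem 3.1).

- **Depth-uniform control after any fixed number of steps.** We bound the learning and interaction terms of NFD through all the steps. This reduces the error to a weighted count of the chains of sublayers that a schedule misses (Theorem 3.2).

- **A tight round–work tradeoff.** A random walk on the evaluations shows that every schedule misses many chains. A pipeline matches this bound, including its logarithmic factor (Theorem 4.1).

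Proofs are in Appendices A–D, and Appendix E discusses earlier work.

## 2. Warm-Up: Missed Chains in a Linear ResNet

Put $J=2L$ and $\beta=L^{-1/2}$, and consider a residual stream
$$h_j=h_{j-1}+\beta F_j(h_{j-1}),\qquad j\in[J].\tag{1}$$

**Schedules.** An $m$-round *schedule* $\mathcal A$ assigns to sublayer $j$ a set $A_j\subseteq[m]$ of rounds in which it is active. It has *work at most $w$* if $|A_j|\le w$ for all $j$. The last activation of $j$ up to round $r$ is
$$\tau_j(r)=\max\big(\{0\}\cup(A_j\cap[r])\big).$$

In the *plain iteration*, each active sublayer reads the current estimate of its input and overwrites its previous output. A prefix sum then refreshes the estimates:
$$\hat h_j^r=h_0+\beta\sum_{i\le j:\ \tau_i(r)\ge1}F_i\big(\hat h_{i-1}^{\tau_i(r)-1}\big).\tag{2}$$
Each activation costs one evaluation of $F_i$. With $A_j=[m]$ for all $j$, this is Picard iteration.

**Chains.** Suppose $F_j(h)=W_jU_jh$, where the matrices are independent and $N\times N$ with $\mathcal N(0,1/N)$ entries. Then $h_J$ is the sum of $\beta^nF_{i_1}\cdots F_{i_n}h_0$ over all *chains* $i_1>\dots>i_n$, as in the path expansion of Veit et al. (2016). As $N\to\infty$ these terms become orthogonal, with squared norm $L^{-n}$ relative to $h_0$.

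To see whether Eq. (2) produces a given term, run a clock backward:
$$r_0=m,\qquad r_k=\tau_{i_k}(r_{k-1})-1.$$
Call the chain *missed* if the clock first reaches $-1$ at its last element. The iteration produces exactly the terms with no missed initial segment. This suggests measuring a schedule by
$$Z_\lambda(\mathcal A)=\sum_{\text{missed chains}}(\lambda/L)^{\text{length}}.\tag{3}$$

Picard iteration produces the chains of length at most $m$. Its relative squared error is therefore
$$(1+1/L)^{-2L}\sum_{n>m}\binom{2L}{n}L^{-n}\ \xrightarrow[L\to\infty]{}\ \mathbb P\big(\mathrm{Poisson}(2)>m\big),$$
which is about $0.45\%$ at $m=6$. Theorem 3.1 implies that no algorithm does better in this example.

A trained Transformer has no such orthogonal expansion, because its sublayers are nonlinear and its weights are dependent. We show that Eq. (3) controls its error nonetheless.

## 3. Serial Computation in Trained Transformers

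We use the single-head, unnormalized model of Anonymous (2026). An input $X\in\mathbb R^{d_0\times S}$ has $S$ tokens. The stream starts at $h_0=W_{\rm in}X\in\mathbb R^{N\times S}$ and follows Eq. (1). The output is $f=v^\top h_{J,1}/N$. The sublayers are $F_j(h)=W_jy$, where $x=U_jh$ and
$$y=\phi(x)\quad(j\text{ even}),\qquad y=xa^\top,\quad a=\operatorname{softmax}\!\big((Q_jh)^\top K_jh/N\big)\quad(j\text{ odd}).$$
Thus $U_j$ is the first MLP matrix or the value matrix.

Hidden matrices start with independent $\mathcal N(0,1/N)$ entries, and $W_{\rm in},v$ with $\mathcal N(0,1)$ entries. We take $T\ge0$ SGD steps on fixed examples with loss $\mathcal L$. The rates are those of depth-$\mu$P: $\eta$ for hidden matrices and $\eta N$ for $W_{\rm in},v$.

Throughout, $\mathcal L'$ is Lipschitz, and $\phi\in C^3$ has bounded first, second and third derivatives. We also assume $\mathbb E\phi'(\sigma G)\ne0$ for all $\sigma>0$, where $G\sim\mathcal N(0,1)$. GELU, SiLU, softplus, tanh and the identity all qualify.

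From now on $h_j$ is the stream of the trained network on a test input $X$. An estimate $\hat h$ has error
$$\operatorname{err}=\|\hat h-h_J\|_F^2/N.$$
We let $N\to\infty$ at fixed $L$ and $m$. Positive constants $c,C,L_0$ may depend on $T,S,\eta,\phi,\mathcal L$ and the data. They do not depend on $L$, $m$, $w$ or the schedule.

### 3.1. Evaluation algorithms

An algorithm is given $X$, $W_{\rm in}$, $v$ and the *training record*, meaning every vector and scalar computed in the training passes. It may make $o(N)$ adaptive queries, each the product of a hidden matrix or its transpose with a vector. Other computation is free, and randomization is allowed.

The algorithm *follows $\mathcal A$* if its queries of the form $U_jz$ come in $m$ successive batches, with batch $r$ submitted all at once and using only sublayers with $r\in A_j$. All other queries, including transposed ones, may be made adaptively at any time between batches, before the first or after the last.

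An active sublayer can thus be evaluated on many inputs at once, along with Jacobian–vector products. Some bound on the number of queries is needed, since $N$ of them reveal a whole matrix.

### 3.2. The exact optimum

As $N\to\infty$, a typical row of each $N\times S$ array becomes a random vector in $\mathbb R^S$, and each attention matrix tends to a deterministic $\mathring a_j$ (Appendix A). Let $\mu_j$ be the limiting law of a row of $U_jh_{j-1}$. Define $\Phi_j:\mathbb R^S\to\mathbb R^S$ by $\Phi_j=\phi$ for even $j$ and $\Phi_j(x)=\mathring a_jx$ for odd $j$.

Suppose $\mu_j$ is the law of $Y+\xi$, with $\xi\sim\mathcal N(0,E)$ independent of $Y$. Characteristic functions show that this determines the law of $Y$. Set
$$G_j(E)=\mathbb E\,\operatorname{Cov}\big(\Phi_j(Y+\xi)\mid Y\big).$$

Let $\Sigma_j$ be the Gram matrix of the limit of $h_j$ after projection off the limiting training states at depth $j$. For $0\le r\le m$, define
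$$E_j^{-1}=\Sigma_j,\qquad E_0^r=0,\qquad E_j^r=E_{j-1}^r+\tfrac1L\,G_j\big(E_{j-1}^{\tau_j(r)-1}\big).\tag{4}$$

**Theorem 3.1.** *Suppose the $ST$ training tokens are linearly independent. For every $L$ and every schedule $\mathcal A$, Eq. (4) is well defined. Every algorithm following $\mathcal A$ has*
$$\operatorname{err}\ge\operatorname{tr}E_J^m-o_{\mathbb P}(1),$$
*and one such algorithm has $\operatorname{err}\to\operatorname{tr}E_J^m$ almost surely.*

The optimal algorithm smooths each nonlinearity by the remaining uncertainty about its input. It uses deterministic constants of the mean-field limit, such as $\mathring a_j$. The upper bounds below use the plain iteration, which needs neither these constants nor the training record.

### 3.3. Bounds that are uniform in depth

Call $X$ *new* if at least one of its tokens lies outside the span of the training tokens. Let $Z^{\rm mlp}_\lambda$ be the sum in Eq. (3) restricted to chains of even indices. Linear independence of the training tokens is no longer assumed.

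**Theorem 3.2.** *For every schedule $\mathcal A$:*

*(a) The error of the plain iteration converges almost surely to a limit of at most $Z_C(\mathcal A)$.*

*(b) If $X$ is new and $L\ge L_0$, every algorithm following $\mathcal A$ has $\operatorname{err}\ge c\,Z_c^{\rm mlp}(\mathcal A)-o_{\mathbb P}(1)$.*

Part (b) uses the suppression of internal learning at large depth. MLP preactivations stay within $O(L^{-1/2})$ of centered Gaussians, so training cannot make an MLP insensitive to errors in its input.

## 4. The Tradeoff Between Rounds and Work

The *$(m,w)$-pipeline* cuts the sublayers into $m-w+1$ consecutive groups of nearly equal size. Group $\ell$ is active in rounds $\ell,\dots,\ell+w-1$. The case $w=1$ merges each group into one parallel block, and $w=m$ is Picard iteration.

**Theorem 4.1.** *Let $1\le w\le m/2$.*

*(a) If $m\le2L$, the plain iteration on the $(m,w)$-pipeline satisfies*
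$$\lim_{N\to\infty}\operatorname{err}\le\Big(\frac{C}{m\min\{w,\log m\}}\Big)^{w}.$$

*(b) If $X$ is new and $L\ge\max\{L_0,\,4m\min\{w,\log m\}\}$, every algorithm following an $m$-round schedule of work at most $w$ satisfies*
$$\operatorname{err}\ge\Big(\frac{c}{m\min\{w,\log m\}}\Big)^{w}-o_{\mathbb P}(1).$$

*(c) For any $m\ge1$, Picard iteration has limiting error at most $(C/m)^{m+1}$. If $X$ is new and $L\ge\max\{L_0,m+1\}$, every $m$-round algorithm has error at least $(c/m)^{m+1}-o_{\mathbb P}(1)$.*

Inverting these bounds gives the last column of Table 1. That column lists, as $\varepsilon\to0$, the fewest rounds that reach limiting error $\varepsilon$ at all sufficiently large depths.

**Parallel blocks.** For $w=1$ and $m=L$, the pipeline is the parallel attention–MLP architecture run with the serially trained weights. Part (a) bounds the root-mean-square distance between the two final states by $O(L^{-1/2})$ after any fixed number of steps. The bound of Yao et al. (2026) covers one step and holds the residual inputs fixed.

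**Extra work.** Within the range of part (b), merging consecutive sublayers is optimal up to a constant when $w=1$. Reordering, rescaling and extrapolation cannot improve the rate $1/m$. A second evaluation of each sublayer improves it to $1/m^2$.

## 5. Conclusion

The drift from serial to parallel blocks is one end of a general tradeoff. The number of rounds that a trained depth-$\mu$P Transformer needs is set by the accuracy and the available work, and it stays bounded as depth grows.

The results take width to infinity first, fix the number of training steps, and omit normalization. The upper bounds pass to the output $f$ by Cauchy–Schwarz. The lower bounds concern the final representation only, since at infinite width the scalar $\mu$P output is deterministic and can be computed without queries.

## A. The Infinite-Width Limit

**Master Theorem** (Yang, 2020; Yang and Hu, 2021, Theorem 7.4). Consider a fixed program that starts from Gaussian vectors with i.i.d. coordinates. It may multiply by independent $\mathcal N(0,1/N)$ matrices or their transposes, apply pseudo-Lipschitz coordinatewise functions of vectors and scalars, and form scalars by averaging coordinates.

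Assign to each vector a random variable, denoted by the same letter. Coordinatewise functions act directly, and averages become expectations. A product with an initial matrix $M$ becomes
$$\xi_M[u]+\sum_{u'}u'\;\mathbb E\frac{\partial u}{\partial\xi_{M^\top}[u']},$$
where the sum runs over earlier products $M^\top u'$. The same rule holds with $M$ and $M^\top$ exchanged.

Here $\xi_M[\cdot]$ is a centered Gaussian family with $\mathbb E\,\xi_M[u]\xi_M[u']=\mathbb E\,uu'$. Different families, including those of $M$ and $M^\top$, are independent of each other and of the initial vectors. Derivatives are taken symbolically, with scalars held fixed.

The theorem states that the coordinate average of any pseudo-Lipschitz function of the program's vectors converges almost surely to the corresponding expectation.

**The Transformer program.** Put $g_j=N\,\partial f/\partial h_j$. Within sublayer $j$, write $q=Q_jh_{j-1}$, $k=K_jh_{j-1}$ and $p=W_j^\top g_j$. Backpropagation reads
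$$g_{j-1}=g_j+\beta\sum_M M^\top\delta^M,$$
where $M$ ranges over the sublayer's input matrices $U,Q,K$. For an MLP, $\delta^U=\phi'(x)\odot p$. For attention,
$$\delta^U=pa,\quad\delta^Q=k\Gamma^\top,\quad\delta^K=q\Gamma,\qquad\Gamma_{ss'}=a_{ss'}\,p_s^\top(x_{s'}-y_s)/N.$$

Training, the test pass and Eq. (2) together form a valid program. Let $\alpha$ index pairs (training step, token), and let $\chi_\alpha$ be the value of $\mathcal L'$ at that step. In a given sublayer, let $h_\alpha$ be the training inputs and $g_\alpha$ the gradients at the output. Products with the current weights have the limits
$$Mz=\xi_M[z]+\sum_\alpha\Big(\mathbb E\frac{\partial z}{\partial\xi_{M^\top}[\delta^M_\alpha]}-\eta\beta\chi_\alpha\mathbb E[h_\alpha z]\Big)\delta^M_\alpha,\tag{5}$$
$$Wy=\xi_W[y]+\sum_\alpha\Big(\mathbb E\frac{\partial y}{\partial\xi_{W^\top}[g_\alpha]}-\eta\beta\chi_\alpha\mathbb E[y_\alpha y]\Big)g_\alpha,\tag{6}$$
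$$W^\top g=\xi_{W^\top}[g]+\sum_\alpha\Big(\mathbb E\frac{\partial g}{\partial\xi_W[y_\alpha]}-\eta\beta\chi_\alpha\mathbb E[g_\alpha g]\Big)y_\alpha,\tag{7}$$
$$M^\top\delta=\xi_{M^\top}[\delta]+\sum_\alpha\Big(\mathbb E\frac{\partial\delta}{\partial\xi_M[h_\alpha]}-\eta\beta\chi_\alpha\mathbb E[\delta^M_\alpha\delta]\Big)h_\alpha.\tag{8}$$
These are the Gaussian, interaction and learning terms of NFD. Interaction terms range over earlier products, and learning terms over completed steps. The formulas are linear, so they also apply to differences of inputs.

**Lemma A.1.** *After training, suppose $z$ is orthogonal to all training variables and training Gaussians. Then $Mz=\xi_M[z]$. The same statement holds for $Wy$.*

*Proof.* The learning terms vanish. The interaction sum $I$ lies in the span of the $\delta^M_\alpha$. Stein's lemma gives $\mathbb E[I\delta_\alpha^M]=\mathbb E\big[z\,\xi_{M^\top}[\delta^M_\alpha]\big]=0$, so $I=0$. The argument for $W$ is identical. ∎

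Let $P_j$ be the orthogonal projection in $\mathbb R^N$ onto the span of the training states at depth $j$. Let $X^\perp$ be the projection of $X$ off the span of the training tokens, and put $\Sigma_*=X^{\perp\top}X^\perp$.

**Lemma A.2.** *For every $j$,*
$$h_j^\top(I-P_j)h_j/N\succeq\Sigma_*-o_{\mathbb P}(1)I.$$
*If the training tokens are linearly independent, the left side converges to $\Sigma_j$.*

*Proof.* Let $\omega$ be the initial $W_{\rm in}$ applied to $X^\perp$. It is independent of the training record, so $\|P_j\omega\|_F^2/N\to0$ in probability.

By Eq. (6), the limit of $h_j$ is the initial embedding of $X$ plus a linear combination of Gaussians $\xi_{W_i}[\cdot]$ and training gradients. Only the embedding is correlated with $\omega$. Hence $\omega^\top h_j/N$ and $\omega^\top\omega/N$ both tend to $\Sigma_*$. It follows that $(I-P_j)h_j-\omega$ is asymptotically orthogonal to $\omega$, which gives the inequality.

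Now suppose the training tokens are linearly independent and the limiting training states at depth $j$ satisfy a nontrivial linear relation. Take the last step appearing in it, and define $\omega$ for that step relative to the earlier ones. Correlating the relation with $\omega$ forces that step's coefficients to vanish, a contradiction. So the limiting training Gram matrix is invertible, and the Schur complement converges to $\Sigma_j$. ∎

## B. Proof of Theorem 3.1

### B.1. Lower bound

**Proposition B.1.** *Let $\Sigma_j\succeq0$ be any deterministic matrices with $h_j^\top(I-P_j)h_j/N\succeq\Sigma_j-o_{\mathbb P}(1)I$. Then Eq. (4), started from these matrices, is well defined. Every algorithm following $\mathcal A$ has $\operatorname{err}\ge\operatorname{tr}E_J^m-o_{\mathbb P}(1)$.*

*Proof.* Let $\mathcal F_r$ be the algorithm's information, including its random seed, just before batch $r+1$. Let $\mathcal F_m$ be its final information. We prove the following by induction on $j$, for all $0\le r\le m$ at once. For every $\mathcal F_r$-measurable orthogonal projection $P$ of rank $o(N)$,
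$$h_j^\top(I-P)h_j/N\succeq E_j^r-o_{\mathbb P}(1)I.\tag{9}$$
Taking $j=J$, $r=m$ and $P$ the projection onto the columns of $\hat h$ then proves the proposition. The case $j=0$ is trivial.

Fix $r$. Training is itself a sequence of adaptive queries to the initial matrices, and the weight updates are known matrices of bounded rank. A Gaussian matrix conditioned on such queries remains Gaussian on the unqueried subspaces. On an enlarged probability space, each trained hidden matrix therefore has the form
$$M=\bar M+(I-\Lambda_M)M'(I-R_M).$$
Here $\bar M,\Lambda_M,R_M$ are $\mathcal F_r$-measurable and have rank $o(N)$. The projections $R_M$ and $\Lambda_M$ are onto the spans of the vectors submitted so far to $M$ and $M^\top$. The matrices $M'$ have $\mathcal N(0,1/N)$ entries and are independent of each other and of $\mathcal F_r$.

*Step 1: the preactivation contains unseen Gaussian noise.* Drop the index $j$ from the matrices, and put
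$$E=E_{j-1}^{\tau_j(r)-1},\qquad H=h_{j-1}^\top(I-R_U)h_{j-1}/N.$$
If $\tau_j(r)=0$, then $R_U=P_{j-1}$. Otherwise $R_U$ is $\mathcal F_{\tau_j(r)-1}$-measurable. The hypothesis or the induction therefore gives $H+\epsilon_NI\succeq E$, where the least such $\epsilon_N\ge0$ tends to zero in probability.

Condition on $\mathcal F_r$ and on the matrices of earlier sublayers. Then $U'(I-R_U)h_{j-1}$ has i.i.d. $\mathcal N(0,H)$ rows. Its projection by $\Lambda_U$ has Frobenius norm $o_{\mathbb P}(\sqrt N)$.

Add independent noise with $\mathcal N(0,\epsilon_NI)$ rows, and split the resulting Gaussian into independent parts with covariances $H+\epsilon_NI-E$ and $E$. This gives, in Frobenius norm,
$$x=Uh_{j-1}=Y+\xi+o_{\mathbb P}(\sqrt N),$$
where $\xi$ has i.i.d. $\mathcal N(0,E)$ rows and is independent of $(Y,\mathcal F_r)$.

Let $\nu_N$ be the empirical law of the rows of $Y$. By the Master Theorem, the empirical characteristic function of $Y+\xi$ at $\theta$ tends to $\hat\mu_j(\theta)$. Given $Y$, it has mean $e^{-\theta^\top E\theta/2}\hat\nu_N(\theta)$ and variance at most $1/N$. Hence
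$$\hat\nu_N(\theta)\to e^{\theta^\top E\theta/2}\hat\mu_j(\theta)\quad\text{in probability}.$$
The limit is continuous in $\theta$. By Lévy's theorem, $\nu_N$ converges weakly in probability to a law $\nu$ with $\nu*\mathcal N(0,E)=\mu_j$. In particular, $G_j(E)$ is defined.

*Step 2: the noise survives the nonlinearity.* Since $\Phi_j$ is Lipschitz and the attention matrix converges,
$$y=\bar y+V+o_{\mathbb P}(\sqrt N),\qquad\bar y=\mathbb E[\Phi_j(Y+\xi)\mid Y],\quad V=\Phi_j(Y+\xi)-\bar y.$$
Given $(Y,\mathcal F_r)$, the rows of $V$ are independent and centered, with uniformly bounded fourth moments. Their covariances are a bounded continuous function of the rows of $Y$. Hence $V^\top V/N\to G_j(E)$ in probability.

The conditional mean of $\|R_WV\|_F^2$ is $O(\operatorname{rank}R_W)=o(N)$. Each entry of $\bar y^\top(I-R_W)V/N$ is conditionally centered, with variance $O(\|\bar y\|_F^2/N^2)=o_{\mathbb P}(1)$. Therefore
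$$y^\top(I-R_W)y/N\succeq G_j(E)-o_{\mathbb P}(1)I.\tag{10}$$

*Step 3: the noise enters the stream.* Let $P'$ project onto the sum of the ranges of $P$, $\bar W$ and $\Lambda_W$. It is $\mathcal F_r$-measurable with rank $o(N)$, and
$$(I-P')h_j=(I-P')h_{j-1}+\beta(I-P')W'(I-R_W)y.$$
The matrix $W'$ is independent of everything else on the right. So the cross terms vanish in the limit, and
$$\frac{h_j^\top(I-P')h_j}{N}=\frac{h_{j-1}^\top(I-P')h_{j-1}}{N}+\frac{y^\top(I-R_W)y}{LN}+o_{\mathbb P}(1).$$
The induction hypothesis, Eq. (10) and $I-P\succeq I-P'$ give Eq. (9). ∎

Together with Lemma A.2, this proves the lower bound in Theorem 3.1.

### B.2. An algorithm attaining the bound

In the limit, let $\Delta_j^{-1}$ be $h_j$ minus its projection onto the training states at depth $j$. By Eq. (5), the test preactivation is
$$x_j=\hat x_j^0+\xi_{U_j}[\Delta_{j-1}^{-1}],$$
where $\hat x_j^0$ is a deterministic linear combination of the recorded $x_\alpha$ and $\delta_\alpha^U$. The algorithm can form this combination without a query.

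For $r\ge0$, set $\hat x_j^r=\hat x_j^0$ if $\tau_j(r)=0$, and $\hat x_j^r=U_j\hat h_{j-1}^{\tau_j(r)-1}$ otherwise. Starting from $\hat h_0^r=h_0$, set
$$\hat y_j^r=\mathbb E_\xi\,\Phi_j(\hat x_j^r+\xi),\quad\xi\sim\mathcal N\big(0,E_{j-1}^{\tau_j(r)-1}\big),\qquad\hat h_j^r=\hat h_{j-1}^r+\beta W_j\hat y_j^r,$$
with the smoothing applied row by row. This algorithm follows $\mathcal A$ and is a valid program.

Pass to the limit. Let $\mathcal G_r$ be generated by the initial vectors, the training Gaussians, and the Gaussians that the algorithm creates in computing $\hat h^0,\dots,\hat h^r$. Put $\Delta_j^r=h_j-\hat h_j^r$.

We show by induction on $j$ that, for all $r\ge0$, the variable $\Delta_j^r$ is a linear combination of Gaussians $\xi_{W_i}[\cdot]$ with $i\le j$, is independent of $\mathcal G_r$, and has covariance $E_j^r$. This is clear for $j=0$.

Let $\rho=\tau_j(r)-1$. Then
$$x_j-\hat x_j^r=\xi_{U_j}[\Delta_{j-1}^\rho].$$
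For $\rho=-1$ this is the definition of $\hat x_j^0$. For $\rho\ge0$ it follows from the induction and Lemma A.1.

Moreover, $\Delta_{j-1}^\rho$ is orthogonal to every vector submitted to $U_j$ up to round $r$. These are the training states if $\rho=-1$, and they are $\mathcal G_\rho$-measurable otherwise. So the Gaussian $x_j-\hat x_j^r$ is uncorrelated with all generators of $\mathcal G_r$, and hence independent of $\mathcal G_r$. Its covariance is $E_{j-1}^\rho$.

It follows that $\hat y_j^r=\mathbb E[y_j\mid\mathcal G_r]$. The difference $y_j-\hat y_j^r$ has covariance $G_j(E_{j-1}^\rho)$ and is orthogonal to all $\mathcal G_r$-measurable variables. Lemma A.1 gives
$$\Delta_j^r=\Delta_{j-1}^r+\beta\,\xi_{W_j}[y_j-\hat y_j^r].$$
The new Gaussian is uncorrelated with $\Delta_{j-1}^r$ and with the generators of $\mathcal G_r$. This completes the induction, and the Master Theorem gives $\operatorname{err}\to\operatorname{tr}E_J^m$. ∎

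## C. Proof of Theorem 3.2

### C.1. Depth-uniform estimates

All variables in this subsection are infinite-width limits, and $\|\cdot\|_2$ is the $L^2$ norm. For $M\in\{U_i,Q_i,K_i\}$, sort the Gaussians into three kinds:

- *forward*: $\xi_{W_i}[\cdot]$;
- *backward*: $\xi_{M^\top}[\cdot]$;
- *internal*: $\xi_M[\cdot]$ and $\xi_{W_i^\top}[\cdot]$.

A *stream variable* is a symbolic linear combination, with deterministic coefficients, of initial vectors and forward and backward Gaussians. By induction through Eqs. (5)–(8), all $h_j$, $g_j$ and $\hat h_j^r$ are tuples of stream variables. Each of $x,q,k,y,p,\delta^M$ is a function of the internal Gaussians of its own sublayer.

For a tuple $z$ of stream variables, let $|z|_{\rm f}$ be $\beta^{-1}$ times its largest absolute coefficient on a forward Gaussian. Define $|z|_{\rm b}$ in the same way for backward Gaussians. Set
$$\|z\|_\to=\|z\|_2+|z|_{\rm b},\qquad\|z\|_\leftarrow=\|z\|_2+|z|_{\rm f}.$$
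Write $\mathcal O(\lambda)$ for a function of a sublayer's internal Gaussians that is bounded, together with its first derivatives, by $\lambda$ times a polynomial independent of $L$ and $j$.

**Lemma C.1.** *In every training pass and in the test pass:*

*(i) The quantities $\|\cdot\|_2$, $|\cdot|_{\rm f}$, $|\cdot|_{\rm b}$ of $h_j$ and $g_j$ are at most $C$, and $|\chi|\le C$.*

*(ii) Each of $x,q,k,p$ equals its Gaussian term plus $\mathcal O(\beta)$, and $y,\delta^M=\mathcal O(1)$.*

*Moreover, for any tuple $z$ of stream variables,*
$$F_j(z)=\xi_{W_j}[y(z)]+\beta\sum_\alpha d_\alpha(z)g_\alpha,\qquad\|y(z)\|_2+|d(z)|\le C(1+\|z\|_\to).\tag{11}$$
*If $\|z\|_\to,\|z'\|_\to\le R$, then*
$$\|y(z)-y(z')\|_2+|d(z)-d(z')|\le C_R\|z-z'\|_\to.\tag{12}$$

*Proof.* We induct over passes. The internal Gaussians of earlier passes have bounded variances by (i). So any $\mathcal O(\lambda)$ function of them, and each of its first derivatives, has $L^2$ norm at most $C\lambda$.

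*Forward pass.* Eq. (5) reads
$$Mz=\xi_M[z]+\beta\sum_\alpha c^M_\alpha(z)\delta_\alpha^M,$$
with $c^M_\alpha$ linear and $|c^M_\alpha(z)|\le C\|z\|_\to$. In particular $\|Mz\|_2\le C\|z\|_\to$. Write $\zeta_\alpha=\xi_{W^\top}[g_\alpha]$. Eq. (6) gives the representation in Eq. (11), with
$$d_\alpha(z)=\sum_{\alpha'}\mathbb E\Big[B(z)\,c^U_{\alpha'}(z)\,\frac{\partial\delta^U_{\alpha'}}{\partial\zeta_\alpha}\Big]-\eta\chi_\alpha\mathbb E[y_\alpha y(z)].$$
Here $B(z)$ is $\operatorname{diag}\phi'(Uz)$ for an MLP, and the attention matrix otherwise. It is uniformly bounded, which proves Eq. (11).

We also have $\|B(z)-B(z')\|_2\le C_R\|z-z'\|_\to$. This holds because $\phi'$ and softmax are Lipschitz and the logits $\mathbb E[q_sk_{s'}]$ are bilinear. Eq. (12) now follows by Cauchy–Schwarz.

Suppose $u_i=\xi_{W_i}[y_i]+\beta\sum_\alpha d_{i,\alpha}g_{i,\alpha}$, with $\|y_i\|_2+|d_i|\le n_i$. The Gaussian terms are independent across $i$ and contribute nothing to $|\cdot|_{\rm b}$. Since $\beta^2J=2$,
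$$\Big\|\beta\sum_{i\le j}u_i\Big\|_\to^2\le2\beta^2\sum_{i\le j}n_i^2+C\Big(\beta^2\sum_{i\le j}n_i\Big)^2\le\frac CL\sum_{i\le j}n_i^2.\tag{13}$$

The state $h_0$ is the initial embedding plus a bounded combination of earlier gradients, so it satisfies (i). Eqs. (11) and (13) and the discrete Grönwall inequality give $\|h_j\|_\to\le C$. Reading off the forward coefficients in Eq. (11) then gives $|h_j|_{\rm f}\le C$. This proves the forward parts of (i) and (ii).

The readout $v$ is its initial value plus a bounded combination of earlier final states. Hence $f$ and $\chi$ are bounded, and $g_J$ satisfies (i).

*Backward pass.* Put $n=\|g_j\|_\leftarrow$. By Eq. (7),
$$p=\zeta+\beta\sum_\alpha c_\alpha y_\alpha,\qquad\zeta=\xi_{W^\top}[g_j],\quad|c_\alpha|\le Cn.$$
Let $\partial$ denote differentiation in $\xi_M[h_\alpha]$. We claim that
$$\|\delta^M\|_2\le Cn,\qquad|\mathbb E\,\partial\delta^M|\le C\beta n.\tag{14}$$

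For an MLP, the first bound is immediate. For the second, work token by token with
$$\partial\delta^U=\phi''(x)(\partial x)p+\phi'(x)\partial p.$$
Here $\|\partial p\|_2\le C\beta n$, and $\partial x$ is $0$ or $1$ up to $\mathcal O(\beta)$. Since $\phi''$ is bounded and Lipschitz, $\mathbb E[\phi''(x)p]$ differs from $\mathbb E[\phi''(\xi_U[h_{j-1}])\zeta]$ by at most $C\beta n$. The latter expectation is zero by independence.

For attention, $\delta^U$ is a bounded deterministic combination of the $p_s$, so it satisfies Eq. (14). Independence of $\zeta$ and $\xi_U$ gives $|\mathbb E[p_sx_{s'}]|\le C\beta n$. Hence $|\Gamma|\le C\beta n$, which proves Eq. (14) for $\delta^Q$ and $\delta^K$.

By Eqs. (8) and (14),
$$M^\top\delta^M=\xi_{M^\top}[\delta^M]+\beta\sum_\alpha d_\alpha^Mh_\alpha,\qquad|d_\alpha^M|\le Cn.$$
Apply Eq. (13) with forward and backward exchanged, and then Grönwall's inequality. This gives $\|g_j\|_\leftarrow\le C$. Reading off the backward coefficients gives $|g_j|_{\rm b}\le C$, and the rest of (ii) follows. ∎

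### C.2. Reduction to missed chains

Unrolling shows that $Z_\lambda(\mathcal A)=e_J^m$ for the recursion
$$e_j^{-1}=1,\qquad e_j^r=\frac\lambda L\sum_{i\le j}e_{i-1}^{\tau_i(r)-1}\quad(r\ge0).\tag{15}$$
Restricting the sum to even $i$ gives $Z_\lambda^{\rm mlp}(\mathcal A)$.

*Part (a).* Evaluations at test time create no transposed products. So Eqs. (11) and (12) hold with the same constants however many evaluations are made.

Apply Eqs. (11) and (13) to Eq. (2), and use Grönwall's inequality on $\max_r\|\hat h_j^r\|_\to^2$. This bounds all iterates uniformly in the schedule.

Now subtract Eq. (2) from the true stream. Use Eq. (12) for terms with $\tau_i(r)\ge1$, and Eq. (11) for the others. By Eq. (13), $\|h_j-\hat h_j^r\|_\to^2$ satisfies Eq. (15) with "$\le$" and $\lambda=C$. The Master Theorem then gives (a).

*Part (b).* Apply Proposition B.1 with $\Sigma_j=\Sigma_*$ for all $j$, which Lemma A.2 permits. Since $X$ is new, some token $s$ has $\gamma=(\Sigma_*)_{ss}>0$.

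For a scalar $\xi\sim\mathcal N(0,e)$ and a Lipschitz $\psi$, Stein's lemma and Cauchy–Schwarz give $\operatorname{Var}\psi(\xi)\ge e\,(\mathbb E\psi'(\xi))^2$. Together with Jensen's inequality, this gives for even $j$
$$G_j(E)_{ss}\ge\big(\mathbb E\phi'(x_{j,s})\big)^2E_{ss}.$$

By Lemmas A.2 and C.1, $x_{j,s}$ is within $C\beta$ in $L^2$ of a centered Gaussian with variance in $[\gamma,C]$. The function $\sigma\mapsto\mathbb E\phi'(\sigma G)$ is continuous and nonzero on the corresponding interval. Hence $G_j(E)_{ss}\ge cE_{ss}$ when $L\ge L_0$.

Odd sublayers contribute nonnegative amounts. Thus $(E_j^r)_{ss}/\gamma$ satisfies the even-index version of Eq. (15) with "$\ge$" and $\lambda=c$. ∎

## D. Proof of Theorem 4.1

By Theorem 3.2, it suffices to estimate the sums over missed chains.

### D.1. The pipeline

There are $m'=m-w+1\ge m/2$ groups, each of size at most $4L/m'$. For a sublayer in group $\ell$, we have $\tau(r)=\min\{r,\ell+w-1\}$ if $r\ge\ell$, and $\tau(r)=0$ otherwise.

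Take a missed chain. Mark the last element at which $\tau$ equals that element's final active round. The first element has this property and the last does not. Suppose the marked element is in group $\ell$, the last element is in group $\ell'$, and the segment between them has $n$ elements, ends included.

After the marked element the clock reads $\ell+w-2$. Each of the next $n-2$ elements lowers it by exactly one. The chain is missed, so $\ell+w-n<\ell'$. Hence $n=w+u$ for some $u\ge1$, and the segment lies within $u$ consecutive groups.

The possible prefixes have total weight at most $(1+\lambda/L)^{2L}\le e^{2\lambda}$. Put $\theta=4e\lambda/m'$. Using $(w+u)!\ge w!\,u!$ and $u^u/u!\le e^u$, we get
$$Z_\lambda\le e^{2\lambda}m'\sum_{u\ge1}\frac{(4\lambda u/m')^{w+u}}{(w+u)!}\le4\lambda e^{2\lambda+1}\Big(\frac{4\lambda}{m'}\Big)^w\sum_{u\ge1}\theta^{u-1}\frac{u^w}{w!}.$$

Let $\sigma=\frac12\min\{w,\log m\}$, so that $u^w/w!\le e^{\sigma u}\sigma^{-w}$. Once $m$ exceeds a constant, $e^\sigma\theta\le1/2$, and the last sum is at most $2e^w\sigma^{-w}$. For smaller $m$, use $Z_\lambda\le e^{2\lambda}$ and enlarge $C$. This proves (a).

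### D.2. Arbitrary schedules

An algorithm that follows a schedule also follows any larger one. So we may assume $|A_i|=w$ for every even $i$. We may also assume $\lambda\le1$.

Form the $Lw$ *nodes* $(i,t)$ with $i$ even and $t\in A_i$. The nodes with a given $t$ make up *row $t$*, ordered from left to right by $i$. Fix an integer $b\ge1$. From the node $(i,t)$, a random walk makes the following move.

1. Choose a distance uniformly from $[b]$, and go that many places to the left in row $t$, reaching $(i',t)$. If the row ends first, the walk *fails*.
2. If $t=\min A_{i'}$, the walk *succeeds*. Otherwise its next node is $(i',t')$, where $t'$ is the element of $A_{i'}$ just before $t$.

Start the walk at $(i,\max A_i)$ for a uniformly random even $i$. Let $k$ be the number of moves it attempts.

The walk follows the clock, because $\tau_{i'}(t-1)$ equals $t'$, or $0$ on success. So a successful trajectory gives a missed chain of length $k+1$. Distinct trajectories give distinct chains, and each has probability $L^{-1}b^{-k}$. Therefore
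$$Z^{\rm mlp}_\lambda\ge\lambda\,\mathbb E\big[\mathbf 1_{\rm success}\,(\lambda b/L)^k\big].\tag{16}$$

*Each node is occupied with probability at most $1/L$.* A starting node cannot be entered by a move, so its probability is exactly $1/L$. Any other node $(i',t')$ can be entered only from the row indexed by the successor of $t'$ in $A_{i'}$. At most $b$ nodes of that row lead to it, each with probability $1/b$. The claim follows by downward induction on $t$.

There are $Lw$ nodes, and failure is possible only from the $b$ leftmost nodes of each row. Hence
$$\mathbb Ek\le w,\qquad\mathbb P(\text{failure})\le mb/L.$$

Given $\kappa\ge2$ with $\kappa m\le L$, take $b=\lfloor L/(\kappa m)\rfloor$. Then failure has probability at most $1/\kappa$, and $\lambda b/L\ge\theta:=\lambda/(2\kappa m)$. The hypothesis on $L$ permits both of the following choices.

*Case $w\le\log m$.* Take $\kappa=2(w+1)\le4w$. Markov's inequality gives $\mathbb P(k\ge w+1)\le w/(w+1)$. So the walk succeeds with $k\le w$ with probability at least $1/\kappa$. Eq. (16) gives
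$$Z_\lambda^{\rm mlp}\ge\lambda\theta^w/\kappa\ge\big(c/(mw)\big)^w.$$

*Case $w>\log m$.* Take $\kappa=4\log m$. Success has probability at least $1-1/\kappa\ge1/2$, so $\mathbb E[k\mid\text{success}]\le w(1+2/\kappa)$. The factor $\theta^{2/\kappa}$ is bounded below uniformly in $m\ge2$. Jensen's inequality and Eq. (16) give
$$Z_\lambda^{\rm mlp}\ge\tfrac\lambda2\,\theta^{w(1+2/\kappa)}\ge\big(c/(m\log m)\big)^w.$$
This proves (b).

### D.3. Unrestricted work

Every $m$-round algorithm follows the schedule $A_j=[m]$. Its missed chains are exactly those of length $m+1$. Thus
$$Z_\lambda=\binom{2L}{m+1}\Big(\frac\lambda L\Big)^{m+1}\le\Big(\frac{2e\lambda}{m+1}\Big)^{m+1}.$$
For $L\ge m+1$, we also have
$$Z_\lambda^{\rm mlp}=\binom{L}{m+1}\Big(\frac\lambda L\Big)^{m+1}\ge\Big(\frac{\lambda}{m+1}\Big)^{m+1}.$$
This proves (c). ∎

## E. Related Work

**Infinite-depth training.** Depth-$\mu$P is developed by Yang et al. (2024), and NFD by Yao et al. (2025). Bordelon et al. (2024) derive the Transformer's response equations and the freezing of its internal weights by dynamical mean-field theory. Chaintron et al. (2026) prove joint limits for ResNets at the smaller residual scale that gives maximal local updates.

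The closest works are Anonymous (2026) and Yao et al. (2026), which supply the model and the within-block comparison. The idea of controlling moments and responses together is used by Yao et al. (2026) for one update. Lemma C.1 carries it through any fixed number of updates. Neither work considers schedules across blocks or lower bounds for evaluation algorithms.

**Parallel evaluation.** The plain iteration is not new. Factorial convergence of Picard iteration is classical; see Hutzenthaler et al. (2021) for stochastic equations. Pipelined corrections appear in Christlieb et al. (2010) for ODEs and in Zhou and Sugiyama (2024) for sampling. Sun et al. (2024) test repeated parallel layers in pretrained Transformers, and Jiang et al. (2026) develop layer-parallel training. Gonzalez et al. (2025) analyze parallel Newton methods, whose full Jacobians exceed our query budget. Our contribution is the analysis for trained depth-$\mu$P networks and the matching lower bounds over all schedules.

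**Lower bounds.** The $1/m$ barrier at unit work resembles the bound of Clark and Cameron (1980) for approximating SDEs from Brownian increments. Dogariu (2026) proves sharp round lower bounds for log-concave sampling in a different oracle model. Appendix B uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). The principle that conditional-mean iterations are optimal among first-order methods comes from Celentano et al. (2020). Here the unknown is the network's own final state, the weights have been trained, and the number of queries may grow with the width.
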